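\documentclass[aps,a4paper,amsmath,amsfonts,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A first order transition on the Nishimori line in three dimensions\\
{\it Length and time scales in finite range $p$-spin models with large $p$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krzakala and Zdeborov\'a argued that a first order transition on the Nishimori line of a finite dimensional Ising spin glass would be an ideal glass transition, and asked whether one exists. We prove that it does in every dimension $d\ge3$, for two families of $\pm J$ $p$-spin models in which $p$ and the range are large but finite. One family is periodic. The other has as few as two interactions per spin, of random shape. Along the line the free energy has a kink and the magnetization jumps. At a small relative distance $\delta$ above the transition the point-to-set length is of order $1/\delta$, so that $\nu=1$ in these models rather than $2/d$. The equilibrium relaxation time satisfies $\log\tau\asymp\delta^{-(d-1)}$ in samples of side between a constant times $1/\delta$ and $\exp(\delta^{-1/4})$. In the infinite system we prove that $\log\tau$ lies between constant multiples of $\delta^{-(d-2)}$ and $\delta^{-(d-1)}$. In three dimensions the divergence is thus at least as fast as the Vogel--Fulcher law.
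\end{abstract}

\maketitle

The random first order theory predicts that a super-cooled liquid stops relaxing at a positive temperature, where a static length diverges as a power and the relaxation time diverges exponentially \cite{KTW,BB}. The prediction comes from mean field models. Experiments and simulations fall out of equilibrium long before they can test it in finite dimension.

Krzakala and Zdeborov\'a \cite{KZ} reduced the problem to a concrete one. On the Nishimori line of a disordered Ising model \cite{Nishimori}, the decay of the magnetization from the fully ordered configuration equals the equilibrium autocorrelation function \cite{Ozeki}. A first order melting transition on this line is therefore also a glass transition. Their simulations of a three-dimensional model with two $5$-spin interactions per site were compatible with such a transition, but could not exclude a crossover at larger scales. They asked for a proof that a first order transition on the Nishimori line can, or cannot, occur in finite dimension. They also asked whether its length exponent has the marginal value $\nu=2/d$ proposed in \cite{KTW}.

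We prove that such transitions occur for all $d\ge3$, in models with large $p$ and large finite range. In these models $\nu=1$. We also determine the activation exponent in samples of up to stretched exponential size, and bound it in the infinite system. The $5$-spin model itself is not covered.

The closest earlier work is of three kinds. Glass models with long but finite range have been studied in the Kac limit \cite{FT,FM}, and a chain of random energy models was analysed in \cite{FPR}. These works do not give a singularity at fixed range. General results on the Nishimori line \cite{Nishimori,IS}, and the inequalities between length and time scales of Montanari and Semerjian \cite{MS}, do not decide the order of a transition. Finally, disorder rounds first order transitions for $d\le2$ \cite{AW}, while the random field Ising model orders for $d\ge3$ \cite{BK,DZ}. The argument of Ding and Zhuang \cite{DZ} and its axiomatic extension \cite{CZLZ} use a symmetry between the phases, and no symmetry maps a ferromagnet to a liquid. Moreover, we have no convergent expansion for the liquid near the transition.

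Our proof replaces the symmetry and the expansion by entropy inequalities that hold on the Nishimori line. We use the interpretation of the model as an error correcting code \cite{Sourlas}, and the large $p$ simplification that goes back to Derrida \cite{Derrida}. The contours and the induction on their size come from Pirogov--Sinai theory \cite{Zahradnik,FV}. Disorder fluctuations are controlled through the conditional free energies of Aizenman and Wehr \cite{AW} and the coarse graining of Fisher, Fr\"ohlich and Spencer \cite{FFS}, in the spirit of \cite{DZ}.

Section~\ref{sec:models} defines the models and states the result. Section~\ref{sec:NL} collects what the Nishimori line provides. Section~\ref{sec:contours} bounds the weight of a droplet, and section~\ref{sec:first} proves that the transition is of first order. Section~\ref{sec:dyn} treats the length and time scales. We end with a discussion.

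\section{The models and the result}\label{sec:models}

\subsection{Two finite dimensional $p$-spin models}

Put one Ising spin on each site of the cubic lattice and divide the lattice into cubic \emph{blocks} of side $k$, each with $n=k^d$ spins. Blocks are indexed by $v\in\Z^d$. Distance, adjacency and connectedness always refer to the sup norm on these indices. For a set $A$ of blocks, $A^{(r)}$ is the set of blocks within distance $r$ of $A$, and $\partial A=A^{(1)}\setminus A$. We write $Q_N=\{-N,\dots,N\}^d$.

The \emph{window} of $v$ consists of the $w=3^dn$ spins in $\{v\}^{(1)}$. Fix an odd integer $p$ with $|p-w/2|\le1$. Each block owns $M$ interactions, each of which is a $p$-element subset of its window. There are two cases.
\begin{itemize}
\item In the \emph{periodic model}, each block owns all $M=\binom wp$ subsets.
\item In the \emph{sparse model}, $M\ge2n$ is arbitrary and the subsets are independent, uniform and quenched. The choice $M=2n$ gives two interactions per spin, as in \cite{KZ}.
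\end{itemize}
Writing $\sigma_a$ for the product of the spins in the interaction $a$, the Hamiltonian is
\be
{\cal H}=-\sum_aJ_a\sigma_a,\qquad \mathbb P(J_a=\pm1)=\frac{1\pm\theta}2,\qquad\theta=\tanh\beta ,
\ee
with independent couplings. The relation between $\theta$ and the inverse temperature $\beta$ is the Nishimori condition. The symbol $\E$ denotes the average over all the disorder.

\subsection{Statement}

Let $f(\beta)$ be the thermodynamic limit of the averaged logarithm of the partition function per spin, along the Nishimori line. Let $q_v$ be the mean spin in block $v$. Let $\la\cdot\ra_N^+$ be the Gibbs measure with all spins outside $Q_N$ frozen to $+1$, and put
\[
m_N(\beta)=\E\la q_0\ra_N^+,\qquad m(\beta)=\lim_{N\to\infty}m_N(\beta),\qquad \xi(\beta)=\min\{N:m_N(\beta)\le\tfrac12\}.
\]
Run the heat bath dynamics, with rate one per spin, from the all plus configuration, keeping the spins outside $Q_L$ frozen. We allow $L=\infty$. Let ${\cal C}_L(t)$ be the mean of $q_0$ at time $t$, and put
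\[
\tau_L(\beta)=\inf\{t:{\cal C}_L(t)\le\tfrac12\}.
\]
By the gauge identities in \cite{KZ}, $\xi$ is the point-to-set length and ${\cal C}_L$ is the equilibrium autocorrelation function. Finally, let
\[
\capa(\theta)=\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big].
\]

\begin{theorem}
Let $d\ge3$ and $0<\epsilon<1/10$. For every $k\ge k_0(d,\epsilon)$, each of the two models has an inverse temperature $\beta_c\in(0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] The function $f$ is not differentiable at $\beta_c$. Moreover $m(\beta)\le\epsilon$ for $\beta<\beta_c$ and $m(\beta)\ge1-\epsilon$ for $\beta\ge\beta_c$. The transition point satisfies $|(M/n)\capa(\tanh\beta_c)-\log2|\le\epsilon$.
\end{itemize}
There are also constants $c',C'>0$, depending on the model, such that the following hold for all sufficiently small $\delta=1-\beta/\beta_c>0$.
\begin{itemize}
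\item[(b)] $c'/\delta\le\xi\le C'/\delta$.
\item[(c)] If $C'/\delta\le L\le\exp(\delta^{-1/4})$, then $c'\delta^{-(d-1)}\le\log\tau_L\le C'\delta^{-(d-1)}$.
\item[(d)] $c'\delta^{-(d-2)}\le\log\tau_\infty\le C'\delta^{-(d-1)}$.
\end{itemize}
\end{theorem}

In the proofs, $c$ and $C$ depend only on $d$, while $c'$ and $C'$ may depend on the model. We first choose a number $\eta>0$, small in terms of $d$ and $\epsilon$, and then take $k$ large in terms of $\eta$. For finite $A$ we use freely
\[
|A|\le(\operatorname{diam}A+1)|\partial A|,\qquad |A|\le C|\partial A|^{d/(d-1)},\qquad |A^{(2)}\setminus A|\le3^d|\partial A| .
\]

\section{What the Nishimori line provides}\label{sec:NL}

\subsection{The model as an inference problem}

Let $\sigma^*$ be a uniformly random configuration and put $Y_a=J_a\sigma^*_a$. For a set $U$ of blocks, $Y_U$ denotes the variables $Y_a$ owned by $U$. The interaction sets are always regarded as known. Given $Y_U$ and the values of $\sigma^*$ on a set $P$ of blocks, the law of $\sigma^*$ is the Gibbs measure with couplings $Y_U$ and with $P$ frozen. Multiplying all spins by $\sigma^*$ turns it into the measure with couplings $J$ and plus spins on $P$.

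It follows that $\E\la\sigma_X\ra=\E\la\sigma_X\ra^2$ for every product of spins $\sigma_X$. By Jensen's inequality, the even moments of $\la\sigma_X\ra$ increase when interactions are added or spins are frozen. They also increase with $\beta$, because lowering $\beta$ amounts to adding independent noise to $Y$. In particular $m_N(\beta)$ decreases in $N$ and increases in $\beta$.

Define
\[
L_v(\sigma)=\prod_{a\text{ owned by }v}(1+\theta J_a\sigma_a),
\]
which is proportional to the Boltzmann factor of $v$. Let $Z(U,P)$ be the uniform average of $\prod_{v\in U}L_v(\sigma)$ over configurations that are plus on $P$. It is the density, with respect to the uniform law, of the law of $Y_U$ given $\sigma^*_P$. Hence
\be\label{LR}
\E\,\frac{Z(U',P)}{Z(U,P)}=1\qquad(U'\subset U).
\ee

The local balance between the ordered configuration and the liquid is the random field
\[
h_v=\log L_v(+)-n\log2,\qquad \bar h=\E h_v=M\capa(\theta)-n\log2 .
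\]
We write $h(A)=\sum_{v\in A}h_v$. Put $\iota=3\eta n$ and let $\cJ$ be the interval of those $\beta$ for which $|\bar h|\le2\iota$. From now on $\beta\in\cJ$. Since $M\ge2n$ and $\theta^2/2\le\capa(\theta)\le\theta^2$, we have
\be\label{theta}
\theta\le0.9,\qquad n/2\le M\theta^2\le2n .
\ee

Call a block \emph{aligned} if all its spins are plus, and \emph{active} if its whole window is plus. Let $u_v(\sigma)$ be the average of $\sigma_X$ over all $p$-element subsets $X$ of the window of $v$.

\begin{lemma}\label{lem:bias}
If $\sigma$ is not constant on the window of $v$, then $|u_v(\sigma)|\le\eta$. If $v$ is not active in $\sigma$, then $\E L_v(\sigma)\le e^{2\eta n}$.
\end{lemma}

\begin{proof}
On any $r$ sites, the indicators of a uniform $X$ are within total variation distance $Cr^2/w$ of fair coins. This proves the first claim when the minority sign occurs at most $w^{1/4}$ times. Otherwise, choose $r=\lfloor w^{1/4}\rfloor$ disjoint pairs of opposite spins. Exchanging the members of the first pair that $X$ splits is an involution which reverses $\sigma_X$. No pair is split with probability at most $2^{-r}+Cr^2/w$, which is small.

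Since $p$ is odd, $u_v=-1$ on an all minus window. In both models $\E L_v\le\exp(M\theta^2u_v)$, and the second claim follows.
\end{proof}

\subsection{Free energies of the two phases}

For a finite set $A$ of blocks, define
\[
G^-(A)=\log Z(A,\emptyset),\qquad 
G^+(A)=\log\sum_{\sigma=+\text{ off }A}\ \prod_{v\in A^{(1)}}\frac{L_v(\sigma)}{L_v(+)},\qquad g^\pm=\E G^\pm .
\]
The sign $-$ refers to the liquid and $+$ to the ordered phase. The measure belonging to $G^+(Q_N)$ is $\la\cdot\ra^+_N$. The one belonging to $G^-(Q_N)$ is denoted $\la\cdot\ra_N^-$. It has the interactions owned by $Q_N$ and free spins in $Q_{N+1}$. For this measure, blocks outside $Q_{N+1}$ are declared not aligned.

We need four properties, valid for both signs $s=\pm$.
\begin{itemize}
\item[(P1)] $G^s(A)$ depends only on the disorder owned by $A^{(1)}$. It is additive over sets at distance at least $3$.
\item[(P2)] If $A\subset B$, then $\E\exp[G^s(A)-G^s(B)]\le1$.
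\item[(P3)] The \emph{increment} $g^s(A)-g^s(A\setminus\{v\})$, for $v\in A$, is nonnegative and increases with $A$. The increments of $g^-$ increase with $\beta$, and those of $g^+$ decrease with $\beta$.
\item[(P4)] Changing the set and the sign of one interaction changes $G^s(A)$ and $h(A)$ by at most $4\beta$.
\end{itemize}
Properties (P1) and (P4) follow from the definitions. Property (P2) is (\ref{LR}) for $s=-$ and is immediate for $s=+$. For (P3), let $\mathsf H$ denote Shannon entropy. Then
\[
g^-(A)=M|A|\log2-\mathsf H(Y_A),\qquad g^+(A)=\mathsf H(\sigma^*_A\mid\sigma^*_{A^c},Y).
\]
The increments are $M\log2-\mathsf H(Y_v\mid Y_{A\setminus\{v\}})$ and $\mathsf H(\sigma^*_v\mid\sigma^*_{A^c},Y)$, and these have the stated monotonicity.

The two phases will be compared through
\be\label{Delta}
\Delta(A)=g^+(A)+\bar h\,|A^{(1)}|-g^-(A^{(1)}).
\ee
From the definitions,
\be\label{MI}
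\Delta(A)+n|\partial A|\log2=\E\log\frac{Z(A^{(1)},A^c)}{Z(A^{(1)},\emptyset)} .
\ee
The right side is the mutual information between $\sigma^*_{A^c}$ and $Y_{A^{(1)}}$. Thus $\Delta(A)$ is continuous and nondecreasing in $\beta$, and $|\Delta(A)|\le Cn|\partial A|$.

\subsection{Order parameters}

Let $x_a$ be the thermal average of $\sigma_a$ when the interaction $a$ is removed. Adding $a$ back increases $\E\log Z(U,P)$ by $\E\capa(\theta x_a)$. Differentiating in the parameter of one interaction at a time gives the formula
\be\label{deriv}
\theta\,\partial_\theta\,\E\log Z(U,P)=\sum_a\E\big[\theta x_a\artanh(\theta x_a)\big]=\sum_a\sum_{j\ge1}\frac{\theta^{2j}\,\E x_a^{2j}}{2j-1},
\ee
which is familiar in coding theory \cite{MMRU}. Let $r_v$ be the average of $\E x_a^2=\E x_a$ over the interactions owned by $v$. Let $\alpha_v$ be the disorder averaged probability that $v$ is active.

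\begin{lemma}\label{lem:order}
Consider either measure $\la\cdot\ra_N^\pm$. For each block $v$ of free spins, the event
\[
F=\{|q_v|>C\sqrt\eta,\ \text{and no block of }\{v\}^{(1)}\text{ is active}\}
\]
satisfies $\E\la\one_F\ra\le\eta$. For each block $v$ whose interactions are present,
\be\label{ralpha}
c\,\alpha_v-C\eta\le r_v\le C\alpha_v+C\eta .
\ee
\end{lemma}

\begin{proof}
Remove the interactions owned by $\{v\}^{(1)}$. Call the resulting measure $\la\cdot\ra'$, and let $\Phi$ be the product of the removed factors. Then $\la\one_F\ra=\la\one_F\Phi\ra'/\la\Phi\ra'$. Under $\la\cdot\ra'$ the spins of $v$ are uniform. Lemma~\ref{lem:bias} and Hoeffding's inequality give $\E\la\one_F\Phi\ra'\le2e^{-2\eta n}$, if the constant in $F$ is large. By (\ref{LR}), $1/\la\Phi\ra'$ has mean one. The Cauchy--Schwarz inequality now yields
\[
\E\la\one_F\ra\le\E\la\one_F\ra^{1/2}\le2e^{-\eta n}\le\eta .
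\]

In particular, an all minus window has averaged probability at most $\eta$. Outside that event, $u_v$ is within $\eta$ of the indicator that $v$ is active. In the sparse model, $r_v$ is the mean of $u_v$ with one interaction removed, and the removal changes probabilities by a factor between $e^{-2\beta}$ and $e^{2\beta}$. In the periodic model $|x_a-\la\sigma_a\ra|\le C\theta\le\eta$, so $|r_v-\E\la u_v\ra|\le\eta$. Both cases give (\ref{ralpha}).
\end{proof}

\section{Droplets in the presence of disorder}\label{sec:contours}

\subsection{Contours and surface tension}

A block is \emph{$+$correct} if all blocks within distance $3$ are aligned, and \emph{$-$correct} if none of them is. A \emph{contour} $\Gamma$ is a connected component of the remaining, \emph{incorrect}, blocks, together with the list of its aligned blocks. Its \emph{hull} is $\Gamma$ together with the finite components of its complement.

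We use the standard geometry of contours \cite[Sec.~7.2]{FV}. Each component of $\Z^d\setminus\Gamma$ has a label $+$ or $-$, determined by the contour, and all its blocks adjacent to $\Gamma$ are correct with that sign. The maximal hulls are pairwise non-adjacent. In $\la\cdot\ra^s_N$, every block outside them is correct with sign $s$. At most $C^\ell$ contours of size $\ell$ have a given block in their hull.

Every block of $\Gamma$ has, within distance $3$, an aligned block adjacent to one that is not aligned. Those two blocks also belong to $\Gamma$, because the blocks within distance $3$ of both form a box of incorrect blocks. So if $\Gamma$ has $\ell_{\rm al}$ aligned and $\ell_{\rm ac}$ active blocks, then
\be\label{defects}
(\ell_{\rm al}-\ell_{\rm ac})\log2\ge\kappa|\Gamma|,\qquad\kappa=7^{-d}\log2 .
\ee

Fix a cube $Q$ and the measure of sign $s$ in it. Given a contour, let $I$ be the union of the components with label $-s$. Let $E$ be the intersection of $Q$ with the components of label $s$. Then $\partial I\subset\Gamma$, and the distance between $E$ and $I$ is at least $7$.

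\begin{lemma}\label{lem:cut}
There are a set $\Gamma'\subset\Gamma$, determined by the contour, and a random variable $R_\Gamma\ge0$ with $\E R_\Gamma\le e^{-(\kappa-2\eta)n|\Gamma|}$, such that
\be\label{cut}
\la\one_{\Gamma\text{ occurs}}\ra^s\le R_\Gamma\exp\big[G^s(E)-G^s(Q)+G^{-s}(I)-s\,h(I)-s\,h(\Gamma')\big].
\ee
\end{lemma}

\begin{proof}
Let $O$ and $D$ be the unions of the components with labels $+$ and $-$. Suppose that $\Gamma$ occurs in $\sigma$, and let $\sigma^O$ equal $\sigma$ on $O$ and plus elsewhere. A window that meets both $O$ and its complement lies within distance $2$ of a $+$correct block, so it is all plus. Hence $L_v(\sigma)=L_v(\sigma^O)$ for $v\in O^{(1)}$, and no other factor involves the spins in $O$.

Let $\la\cdot\ra_D$ be the measure with the interactions owned by $D\cap Q$ and no frozen spins. Define
\[
R_\Gamma=2^{n\ell_{\rm ac}}\Big\la\one\{\text{the aligned blocks of }\Gamma\text{ are plus}\}\prod_vL_v\,\one\{v\text{ is not active}\}\Big\ra_D .
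\]
The product runs over the blocks that are inactive in the contour and whose interactions are present. No aligned block of $\Gamma$ lies in $D^{(1)}$, so these blocks are uniform under $\la\cdot\ra_D$. Average first over the disorder owned by $\Gamma$. Lemma~\ref{lem:bias} and (\ref{defects}) give the bound on $\E R_\Gamma$.

Now drop all constraints on $\sigma$ except those in $R_\Gamma$, so that the sum over the spins in $O$ factorizes. Recall that $L_v(+)=2^ne^{h_v}$. For $s=-$, the contribution to $e^{G^-(Q)}$ is at most
\[
R_\Gamma\exp\big[G^+(O)+h(O)+G^-(D\cap Q)+h(\Gamma')\big],
\]
with $\Gamma'$ the active part of $\Gamma$. For $s=+$, the sum over the spins in $\Gamma\cup D$ is $2^{n|\Gamma\cup D|}$ times their uniform average. The contribution to $e^{G^+(Q)}$ is then at most
\[
R_\Gamma\exp\big[G^+(O\cap Q)+G^-(D)-h(D)-h(\Gamma')\big],
\]
with $\Gamma'$ the inactive part of $\Gamma$.
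\end{proof}

\subsection{Fluctuations of the disorder}

The next lemma is the coarse graining of \cite{FFS}. It is the place where $d\ge3$ is needed.

\begin{lemma}\label{lem:chain}
Let $X(A)$ be random variables indexed by the finite sets of blocks, with $X(\emptyset)=0$ and
\be\label{subg}
\E e^{z(X(A)-X(B))}\le e^{Cnz^2|A\triangle B|}\qquad(z\in\mathbb R).
\ee
Let ${\cal A}_\ell$ consist of the finite sets $A$ for which $\partial A$ lies in a connected set of $\ell$ blocks within distance $\ell$ of a given block. If $\eta^2n$ is large, then
\[
\mathbb P\Big(\max_{A\in{\cal A}_\ell}X(A)>\eta n\ell\Big)\le\exp\big(-c\eta^2n\,\ell^{(d-2)/(d-1)}\big).
\]
\end{lemma}

\begin{proof}
Let $A_j$ be the union of the dyadic cubes of side $2^j$ that are at least half covered by $A$. Then $A_0=A$, and $A_J=\emptyset$ for all $A\in{\cal A}_\ell$ for some $J$ with $2^J\le C\ell^{1/(d-1)}$. In a box $B$ with sides $2^j$ or $2^{j+1}$, the isoperimetric inequality gives
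\[
\min(|A\cap B|,|B\setminus A|)\le C2^j|\partial A\cap B| .
\]
Applied to single cubes, this shows that $|A_j\triangle A_{j+1}|\le C2^j\ell$. Applied to pairs of neighbouring cubes, it shows that $A_j$ has at most $\ell_j=\lceil C\ell2^{-j(d-1)}\rceil$ boundary faces, each within distance $C2^j$ of $\partial A$.

List these faces along a tour of the connected set containing $\partial A$, starting from the given block. The successive displacements have total length at most $C\ell$. The faces determine $A_j$, so the number of possible pairs $(A_j,A_{j+1})$ is at most
\[
(C\ell/\ell_j)^{C\ell_j}\le\exp\big(C(j+1)\ell\,2^{-2j}\big).
\]

Choose $t_j=c\eta n\ell\,(2^{-j/4}+2^{-(J-j)/4})$ with $\sum_{j<J}t_j\le\eta n\ell$. By (\ref{subg}), a given increment $X(A_j)-X(A_{j+1})$ exceeds $t_j$ with probability at most
\[
\exp\big[-c\eta^2n\ell\,\big(2^{-3j/2}+2^{-J}2^{(J-j)/2}\big)\big].
\]
The first term absorbs the number of pairs. Summing over $j<J$ proves the lemma.
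\end{proof}

\subsection{A Peierls bound}

We say that a Gibbs measure \emph{satisfies the Peierls bound} if the following holds for every block $v$ and every $\ell\ge1$. Outside a set of disorder of probability $\exp(-c\eta^2n\ell^{(d-2)/(d-1)})$, the Gibbs probability that $v$ lies in the hull of a contour of size at least $\ell$ is at most $e^{-cn\ell}$.

For $N\ge1$ put
\[
S_N^\pm(\beta)=\max_{\emptyset\ne A\subset Q_{N-1}}\frac{\pm\Delta(A)}{|\partial A|}.
\]
Let $({\rm I}_N)$ be the statement that all increments of $g^+$ and $g^-$ on subsets of $Q_N$ are at most $\iota$.

\begin{lemma}\label{lem:peierls}
Let $N\ge0$. If $N\ge1$, assume $S_N^\pm\le\kappa n/2$ for both signs. Then both measures $\la\cdot\ra_{N+1}^\pm$ satisfy the Peierls bound, and $({\rm I}_{N+1})$ holds.
\end{lemma}

\begin{proof}
Since $S_N^\pm$ increases with $N$, we may assume $({\rm I}_N)$ by induction when $N\ge1$. Let $Q=Q_{N+1}$, fix $s$, and consider a contour of size $\ell$. The extreme blocks of $I$ in each coordinate direction are correct with sign $-s$. Hence $I\subset Q_{N-1}$. For $N=0$ this means $I=\emptyset$, and no hypothesis will be needed.

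\emph{The exterior.} For finite $A$ define
\[
X_1(A)=\E\big[G^s(Q)\,\big|\,\text{disorder outside }A^{(1)}\big]-G^s(Q).
\]
By (P1) and (P2), the variable $T=G^s(E)+G^s(I)-G^s(Q)$ satisfies $\E e^T\le1$. Let $T_1$ be its conditional expectation given the disorder outside $I^{(1)}$. Then $\E e^{T_1}\le1$ by Jensen's inequality, and
\be\label{ext}
G^s(E)-G^s(Q)=-g^s(I)+X_1(I)+T_1 .
\ee

\emph{The interior.} Define
\[
X_2(A)=\E\big[G^{-s}(Q_N)\,\big|\,\text{disorder in }A^{(1)}\big]-g^{-s}(Q_N).
\]
Put $E'=Q_N\setminus I^{(2)}$. Let $T_2$ be the conditional expectation of $G^{-s}(I)+G^{-s}(E')-G^{-s}(Q_N)$ given the disorder in $I^{(1)}$. Again $\E e^{T_2}\le1$, and by (P1) and $({\rm I}_N)$,
\be\label{int}
G^{-s}(I)=g^{-s}(Q_N)-g^{-s}(E')+X_2(I)+T_2\le g^{-s}(I)+C\iota\ell+X_2(I)+T_2 .
\ee

\emph{The mean.} By (\ref{Delta}), the hypothesis and $({\rm I}_N)$,
\be\label{mean}
g^{-s}(I)-g^s(I)-s\bar h|I|\le(\kappa n/2+3\iota)\,\ell .
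\ee

\emph{The fluctuation.} The process
\[
X(A)=X_1(A)+X_2(A)-s\big(h(A)-\bar h|A|\big)
\]
satisfies (\ref{subg}). To see this, compare two conditional expectations of the same function with the conditional expectation given their common variables. Each difference is a conditionally centred function of at most $M|A^{(1)}\triangle B^{(1)}|\le3^dM|A\triangle B|$ independent interactions. The bounded differences inequality applies by (P4), and $M\beta^2\le Cn$ by (\ref{theta}).

\emph{Conclusion.} For each contour of size $\ell$, the inequalities
\[
R_\Gamma\le e^{-(\kappa-3\eta)n\ell},\qquad T_1,T_2\le\eta n\ell,\qquad|h(\Gamma')|\le(2\iota+\eta n)\ell
\]
fail with probability at most $5e^{-c\eta^2n\ell}$. This absorbs the number $C^\ell$ of contours around $v$. Lemma~\ref{lem:chain} gives $X(I)\le\eta n\ell$ for all these contours at once. When all these bounds hold, (\ref{cut}) and (\ref{ext})--(\ref{mean}) give
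\[
\la\one_{\Gamma\text{ occurs}}\ra^s\le e^{-(\kappa/2-C\eta)n\ell}\le e^{-\kappa n\ell/4}.
\]
Summing over contours and sizes proves the Peierls bound.

By (P3), it remains to bound the increments at $A=Q$. The Peierls bound with $\ell=1$ shows that each block is aligned under the $+$ measure, and not aligned under the $-$ measure, except with averaged probability $e^{-c\eta^2n}$.

For $g^+$, use a posterior sample as an estimator of $\sigma^*_v$. Fano's inequality gives
\[
\mathsf H(\sigma_v^*\mid\sigma^*_{Q^c},Y)\le\log2+ne^{-c\eta^2n}\le\iota .
\]
For $g^-$, the increment is $\E\log\la L_v\ra'$, where the prime removes the interactions of $v$. Suppose that $v$ is active with Gibbs probability at most $1/2$. Then $\la L_v\ra'\le2\la L_v\one\{v\text{ is not active}\}\ra'$. By Lemma~\ref{lem:bias} and Jensen's inequality, this case contributes at most $2\eta n+\log3$. The other case has probability at most $2e^{-c\eta^2n}$. Since $\E\la L_v\ra'\le e^{2n}$, the positive part of $\log\la L_v\ra'$ has second moment at most $Cn^2$. By Cauchy--Schwarz, that case contributes at most $1$. The total is at most $\iota$.
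\end{proof}

\section{The transition is of first order}\label{sec:first}

\subsection{Bulk and surface terms}

\begin{lemma}\label{lem:linear}
Let $N\ge1$ and assume $({\rm I}_N)$. There is a number $\lambda$ with $|\lambda-\bar h|\le\iota$ such that
\be\label{linear}
\big|\Delta(A)-\lambda|A|\big|\le C_0\,\iota\,|\partial A|\qquad(A\subset Q_{N-1}),
\ee
where $C_0$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $g$ be $g^+$ or $g^-$. By (\ref{Delta}), it suffices to find $\varphi\in[0,\iota]$ with $|g(A)-\varphi|A||\le C\iota|\partial A|$ for all $A\subset Q_N$.

Let $K$ be the grid of blocks having a coordinate equal to $0$ or $1$ modulo $N+2$. Let $\tilde g(A)$ be the average of $g(A\setminus(K+y))$ over translations $y$. This function is translation invariant and additive over sets at distance at least $3$. Its increments increase with $A$. They lie in $[0,\iota]$ for \emph{all} finite $A$, because the cells of the grid are at mutual distance at least $3$ and fit in $Q_N$. For $A\subset Q_N$,
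\[
0\le g(A)-\tilde g(A)\le\frac{2d\,\iota|A|}{N+2}\le4d\,\iota|\partial A| .
\]

Let $\varphi$ be the supremum of $\tilde g(B\cup\{0\})-\tilde g(B)$ over finite sets $B$ that precede $0$ in lexicographic order. Adding blocks in that order shows that $\tilde g(A)\le\varphi|A|$ for all $A$, and that $\tilde g(Q_L)/|Q_L|\to\varphi$.

For the lower bound, place in $Q_L$ a periodic array of $j$ well separated translates of $A$, with $j$ proportional to $|Q_L|$. Deleting a layer of thickness two around each translate gives
\[
\tilde g(Q_L)\le j\,\tilde g(A)+\varphi\,(|Q_L|-j|A|)+j\,\iota\,|A^{(2)}\setminus A| .
\]
Divide by $j$ and let $L\to\infty$. We obtain $\tilde g(A)\ge\varphi|A|-3^d\iota|\partial A|$.
\end{proof}

\subsection{Locating the transition}

Lemma~\ref{lem:peierls} carries the stability of both phases from one scale to the next. Lemma~\ref{lem:linear} shows that a single bulk term can spoil it. We remove that term by adjusting the temperature at each scale.

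\begin{lemma}\label{lem:betac}
There is $\beta_c$ in the interior of $\cJ$ at which $|\Delta(A)|\le C_0\iota|\partial A|$ for every finite $A$.
\end{lemma}

\begin{proof}
We construct $\beta_N\in\cJ$ with $S_N^\pm(\beta_N)\le C_0\iota$, starting from any $\beta_0\in\cJ$.

At $\beta_{N-1}$, Lemma~\ref{lem:peierls} gives $({\rm I}_N)$, so (\ref{linear}) holds. Testing it on $A=Q_{N-2}$ gives $|\lambda|\le C\iota/N$. For $N=1$ use $|\lambda|\le3\iota$ instead. Since $|A|\le2N|\partial A|$ for $A\subset Q_{N-1}$, we get $S_N^\pm(\beta_{N-1})\le C\iota\le\kappa n/2$.

At any $\beta\in\cJ$ where both $S_N^\pm\le\kappa n/2$, Lemmas~\ref{lem:peierls} and~\ref{lem:linear} apply. They give $S_N^-\le C_0\iota$ if $\lambda\ge0$, and $S_N^+\le C_0\iota$ if $\lambda\le0$.

Suppose that $S_N^-\ge S_N^+$ at $\beta_{N-1}$. By (\ref{MI}), as $\beta$ grows $S_N^-$ decreases and $S_N^+$ increases, both continuously. Increase $\beta$ until they are equal or the upper end of $\cJ$ is reached, and call that point $\beta_N$. Both are still at most $\kappa n/2$. If they are equal, both are at most $C_0\iota$. At the upper end $\lambda\ge\bar h-\iota>0$, so $S_N^+\le S_N^-\le C_0\iota$. The case $S_N^-<S_N^+$ is symmetric.

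Take for $\beta_c$ a limit point of the $\beta_N$. The claimed bound follows by continuity. Lemma~\ref{lem:peierls} gives $({\rm I}_N)$ at $\beta_c$ for every $N$. Applying (\ref{Delta}) to large cubes then yields $|\bar h(\beta_c)|\le\iota$, so $\beta_c$ is interior.
\end{proof}

At $\beta_c$, both measures therefore satisfy the Peierls bound in every cube. Lemma~\ref{lem:order} and monotonicity in $\beta$ give, uniformly in the cube and in $v$,
\be\label{twophases}
r_v^-\le C\eta\quad(\beta\le\beta_c),\qquad r_v^+\ge c\quad(\beta\ge\beta_c),
\ee
where the superscript indicates the measure. We also have $m(\beta)\ge m(\beta_c)\ge1-\epsilon$ for all $\beta\ge\beta_c$.

\subsection{The kink and the jump}

Up to the analytic term $\log2+(M/n)\log\cosh\beta$, the function $f$ is the limit of $\E\log Z(Q_{N+1},P)/(n|Q_N|)$. By (\ref{MI}), the limit is the same for $P=\emptyset$ and $P=Q_N^c$. Use the first choice below $\beta_c$ and the second above it. By (\ref{theta}), (\ref{deriv}) and (\ref{twophases}), the difference quotients of the limit with respect to $\log\theta$ are at most $C\eta$ on the left of $\beta_c$ and at least $c$ on the right. Hence $f$ is not differentiable at $\beta_c$.

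Now let $\beta<\beta_c$ lie in $\cJ$. Compare $\la\cdot\ra^+_N$ with $\la\cdot\ra^-_{N+1}$, which has the same interactions. Each even moment of $x_a$ is larger in the first measure. So (\ref{MI}) and (\ref{deriv}) give
\[
\theta\,\partial_\theta\Delta(Q_N)\ge M\theta^2\sum_{v\in Q_{N+1}}(r_v^+-r_v^-).
\]
Integrate from $\beta$ to $\beta_c$. The left side contributes at most $CnN^{d-1}$, and $\log\theta$ changes by at least $c\delta$. Since $r_v^+$ increases with $\beta$, (\ref{twophases}) yields
\[
\frac1{|Q_{N+1}|}\sum_{v\in Q_{N+1}}r_v^+(\beta)\le C\eta+\frac C{N\delta}.
\]

By Lemma~\ref{lem:order}, $\E\la q_v\ra_N^+\le C\sqrt\eta+C\sum_{y\in\{v\}^{(1)}}r_y^+$ for $v\in Q_N$. Also $m_{2N}\le\E\la q_v\ra_N^+$, because $Q_N\subset v+Q_{2N}$. Averaging over $v$ gives
\be\label{pts}
m_{2N}(\beta)\le C\sqrt\eta+\frac C{N\delta}.
\ee
Thus $m(\beta)\le\epsilon$, and by monotonicity this holds for all $\beta<\beta_c$. Together with $|\bar h(\beta_c)|\le\iota$, this proves (a). Inequality (\ref{pts}) also proves the upper bound in (b).

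\section{Length and time scales above the transition}\label{sec:dyn}

\subsection{The superheated ordered state}

Let $\delta>0$ be small, and put $N_0=\lfloor\eta/\delta\rfloor$ and $\ell_0=N_0^{d-1}$. Call a contour \emph{large} if its size exceeds $\ell_0$ and its diameter exceeds $2N_0$. A contour that is not large satisfies
\be\label{ratio}
|I|\le CN_0|\Gamma| .
\ee
Let $\cR$ be the set of configurations without large contours.

\begin{lemma}\label{lem:meta}
For every $L$, the measure $\la\cdot\ra_L^+$ conditioned on $\cR$ satisfies the Peierls bound.
\end{lemma}

\begin{proof}
Let $Q=Q_L$ and define $G^\cR$ like $G^+$, with the sum restricted to $\cR$. Then $G^\cR(A)$ depends only on the disorder in $A^{(1)}$ and obeys (P4). In the proof of Lemma~\ref{lem:cut}, the contours of $\sigma^O$ are exactly the contours of $\sigma$ that lie in $O$. So $\sigma\in\cR$ implies $\sigma^O\in\cR$, and (\ref{cut}) holds with $G^\cR(E)-G^\cR(Q)$ in place of $G^+(E)-G^+(Q)$. We now supply the counterparts of (\ref{ext})--(\ref{mean}).

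Remove from $I$ the blocks adjacent to $\Gamma$, and also a grid of walls of thickness $7$ and period $N_0$. Call the remainder $I'$. By (\ref{ratio}), the grid can be placed so that $|I\setminus I'|\le C|\Gamma|$. The set $E$ and the parts of $I'$ in different cells are at mutual distance at least $8$. Contours created in these parts therefore stay separate from one another and from those created in $E$, and they are not large. Hence
\[
G^\cR(E)+G^+(I')\le G^\cR(Q).
\]
Condition on the disorder outside $I^{(1)}$, and define $X_1$ from $G^\cR(Q)$. This gives
\[
G^\cR(E)-G^\cR(Q)\le-g^+(I')+X_1(I).
\]

By (P3), all increments of $g^-$ are at most $\iota$ at $\beta$. So (\ref{int}) holds with $Q$ in place of $Q_N$.

Finally, (P3) gives $g^-(I;\beta)\le g^-(I;\beta_c)$ and $g^+(I';\beta)\ge g^+(I;\beta_c)-C\iota|\Gamma|$. Also $\bar h(\beta)\ge\bar h(\beta_c)-Cn\delta$. By Lemma~\ref{lem:betac} and (\ref{ratio}),
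\[
g^-(I)-g^+(I')-\bar h|I|\le C\iota|\Gamma|+Cn\delta|I|\le C\eta n|\Gamma| .
\]
The fluctuation estimate and the summation over contours in Lemma~\ref{lem:peierls} now apply unchanged.
\end{proof}

For $L\le N_0-3$ no contour is large, so $m_L(\beta)\ge1-\epsilon$. This completes the proof of (b).

\subsection{Upper bound on the relaxation time}

We return to the variables $(Y,\sigma^*)$. The dynamics with couplings $Y$, started from $\sigma^*$, is stationary and reversible. Let $P_t$ be its semigroup and ${\cal E}$ its Dirichlet form, with all inner products averaged over the disorder. Then ${\cal C}_L(t)$ is the average of $(\sigma_i,P_t\sigma_i)$ over the spins of block $0$. In particular it is nonincreasing in $t$.

The argument is of the kind used in \cite{MS}. Let $N\le L$ and let $\Pi$ be the conditional expectation given the disorder and the spins outside $Q_N$. For bounded finite range interactions, the inverse spectral gap in $Q_N$ is at most $e^{C'N^{d-1}}$, for every boundary condition. This is the standard canonical path bound \cite{Martinelli}. Since ${\cal E}(P_t\sigma_i)\le1/t$,
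\[
(\sigma_i,P_t\sigma_i)\le\|\Pi\sigma_i\|+\|(1-\Pi)P_t\sigma_i\|\le\big(\E\la\sigma_i\ra_N^+\big)^{1/2}+\big(e^{C'N^{d-1}}/t\big)^{1/2}.
\]
By (\ref{pts}) we can choose $N\le C'/\delta$ with $m_N\le\epsilon$. As $\sqrt\epsilon<1/2$, the upper bounds in (c) and (d) follow.

\subsection{Lower bound in the infinite system}

Work in $Q=Q_L$, and let $\pi$ be the Gibbs measure with couplings $Y$ and boundary condition $\sigma^*$. Given these data, $\sigma^*$ has law $\pi$ inside $Q$. To each configuration $\zeta$ we attach a state:
\[
\cR(\zeta)=\{\sigma:\sigma\zeta\in\cR\},\qquad W(\zeta)=\pi(\cR(\zeta)),\qquad\pi_\zeta=\pi(\,\cdot\mid\cR(\zeta)).
\]
Here $\sigma\zeta$ is the sitewise product. Let $B(\zeta)$ be the $\pi_\zeta$ probability that $\sigma\zeta$ has a contour of size at least $\ell_0/10^d$.

After the gauge transformation, $\pi_{\sigma^*}$ is the measure of Lemma~\ref{lem:meta}. Hence
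\be\label{B}
\mathbb P\Big(B(\sigma^*)>|Q|e^{-c'\delta^{-(d-1)}}\Big)\le|Q|e^{-c'\delta^{-(d-2)}},\qquad\E B(\sigma^*)\le2|Q|e^{-c'\delta^{-(d-2)}} .
\ee
Also, a sample of $\pi_{\sigma^*}$ differs from $\sigma^*$ on block $0$ with averaged probability at most $\epsilon$.

Changing one block affects the set of incorrect blocks only in a ball of radius $3$. Removing such a ball from a contour leaves at most $9^d$ connected pieces. So a configuration in $\cR$ that can leave $\cR$ by a change of one block has a contour of size at least $\ell_0/10^d$. Consequently, if $\zeta$ and $\zeta'$ differ in one block,
\be\label{oneblock}
W(\zeta')\ge(1-B(\zeta))\,W(\zeta),\qquad\|\pi_\zeta-\pi_{\zeta'}\|_{\rm TV}\le B(\zeta)+B(\zeta').
\ee

Run the dynamics from $\sigma(0)=\sigma^*$. Just before and just after each update, the configuration has law $\pi$. Therefore
\[
\E\|\pi_{\sigma(0)}-\pi_{\sigma(t)}\|_{\rm TV}\le2tn|Q|\,\E B(\sigma^*).
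\]
Couple samples of $\pi_{\sigma(0)}$ and $\pi_{\sigma(t)}$ optimally. It follows that $\sigma(0)$ and $\sigma(t)$ differ on block $0$ with probability at most $2\epsilon+2tn|Q|\E B(\sigma^*)$.

Take $\log t$ to be a small multiple of $\delta^{-(d-2)}$, and $L=\lceil t^2\rceil$. By (\ref{B}), ${\cal C}_L(t)\ge1-4\epsilon-o(1)$ as $\delta\to0$. Information propagates at finite speed, so ${\cal C}_\infty(t)-{\cal C}_L(t)\to0$. Since $1-4\epsilon>1/2$, this proves (d).

\subsection{The sharp exponent in finite samples}

The preceding argument uses only the mean of $B$. Its typical value, in (\ref{B}), is much smaller. To exploit this, we show that an equilibrium configuration can be regarded as a sample from the state attached to another equilibrium configuration.

\begin{lemma}\label{lem:exchange}
Let $L\le\exp(\delta^{-1/4})$ and draw $\sigma$ from $\pi_{\sigma^*}$. The total variation distance between the laws of $(Y,\sigma^*,\sigma)$ and $(Y,\sigma,\sigma^*)$ tends to zero as $\delta\to0$.
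\end{lemma}

\begin{proof}
Given $Y$ and the boundary condition, the pair has weight
\[
\pi(\sigma^*)\,\pi(\sigma)\,\one\{\sigma\sigma^*\in\cR\}\,/\,W(\sigma^*).
\]
Group the blocks where $\sigma$ and $\sigma^*$ differ into \emph{clusters}, joining blocks at distance at most $2$. No window meets two clusters. Exchanging the two configurations on one cluster therefore preserves both $\pi(\sigma^*)\pi(\sigma)$ and $\sigma\sigma^*$.

For $v\in Q$, consider the involution that performs this exchange on the cluster whose lexicographically first block is $v$, if there is one. The composition of these $|Q|$ involutions exchanges $\sigma$ and $\sigma^*$. By the triangle inequality, it suffices to add up the total variation distances caused by each of them. If the involution takes $\sigma^*$ to $\zeta$, that distance is
\be\label{tv}
\E\big(1-W(\sigma^*)/W(\zeta)\big)_+ .
\ee

Let $V$ be a small multiple of $\delta^{-(d-2)}$. The neighbourhood of radius $3$ of a cluster is connected and contains no $+$correct block, so the cluster lies in one hull. If it has more than $V$ blocks, the contour of that hull has size at least $cV^{(d-1)/d}$. By Lemma~\ref{lem:meta}, this has probability at most $2\exp(-c'V^{(d-2)/d})$.

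Otherwise, change $\zeta$ back to $\sigma^*$ one block at a time. By (\ref{oneblock}), the quantity averaged in (\ref{tv}) is at most $\sum_\chi B(\sigma^*\chi)$. Here $\chi$ runs over all sign patterns supported in some possible cluster that contains $v$ and has at most $V$ blocks. There are at most $e^{C'V}$ such patterns. For each of them, the law of $\sigma^*\chi$ has density at most $e^{C'V}$ with respect to $\pi$.

The total distance is therefore at most
\[
|Q|\Big(2e^{-c'V^{(d-2)/d}}+e^{2C'V}\,\E B(\sigma^*)\Big).
\]
This tends to zero by (\ref{B}), because $(d-2)^2/d\ge1/3$.
\end{proof}

Start the dynamics from $\sigma$. Given $(Y,\sigma^*)$, the law $\pi_{\sigma^*}$ is stationary for the dynamics in which moves out of $\cR(\sigma^*)$ are suppressed. This dynamics agrees with the true one until the first such move is attempted. By the observation preceding (\ref{oneblock}), that happens before time $t$ with conditional probability at most $tn|Q|B(\sigma^*)$.

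Take $\log t$ to be a small multiple of $\delta^{-(d-1)}$. By the first inequality in (\ref{B}), the averaged probability of an attempted exit tends to zero. So $\sigma(0)$ and $\sigma(t)$ both agree with $\sigma^*$ on block $0$, except with probability $2\epsilon+o(1)$. By Lemma~\ref{lem:exchange}, the initial law is within $o(1)$ of equilibrium. Hence ${\cal C}_L(t)\ge1-4\epsilon-o(1)>1/2$. This proves (c) and completes the proof of the theorem. \qed

\section{Discussion}

\paragraph*{\bf An ideal glass transition.}
The existence question of \cite{KZ} has a positive answer in every dimension $d\ge3$. The mean energy per interaction is $-\tanh\beta$ on the whole line \cite{Nishimori}, so the transition has no latent heat. The point-to-set length and the equilibrium relaxation time diverge at the same positive temperature. With two interactions per spin, part (a) shows that $T_c\to0.9567\ldots$ as $k\to\infty$. This is close to the value $0.96$ found in \cite{KZ} on the Bethe lattice with $p=5$.

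\paragraph*{\bf The exponents.}
The marginal scaling of \cite{KTW} predicts $\xi\sim\delta^{-2/d}$ and $\log\tau\sim1/\delta$. In the present models $\xi\asymp1/\delta$, and $\log\tau_L\asymp\xi^{d-1}$ in the samples covered by (c). Marginal scaling is therefore not a necessary feature of a first order transition on the Nishimori line. We do not exclude that other models display it.

\paragraph*{\bf The infinite sample.}
We have not determined the activation exponent for $L=\infty$. In three dimensions we obtain $c'/\delta\le\log\tau_\infty\le C'/\delta^2$. The gap comes from the exceptional set in (\ref{B}). An infinite sample may contain rare regions where the initial configuration melts easily, and our argument does not decide whether their mobility can spread.

\paragraph*{\bf Small $p$.}
The proof needs the surface tension, of order $n$ per block, to dominate the fluctuations, of order $\sqrt n$. It also uses that $p$ is about half the size of a window. The order of the transition in the $5$-spin model of \cite{KZ} remains open.

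\end{document}
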